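# TIGHT LIMITS ON CROSS-BATCH GRADIENT RETENTION AT A FIXED ACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-Batch Self-Distillation (CBSD) keeps a carrier because a direction present in one batch's gradients may be missing from the next. We determine how many responses such retention can save. As in CBSD's analysis, the actor is fixed, gains are first order, and an oracle weights the sampled gradients. We score the accumulated update. For every smooth policy on a finite task, a scheme that retains $k$ vectors over $N$ batches is matched, within a factor of two in squared error, by a rule that weights only the current batch and uses $O(kN\log(2\Lambda/\epsilon))$ batches. Here $\epsilon$ is the scheme's squared error and $\Lambda$ bounds the summed squared norms of its batch contributions. There is no further dependence on the policy or its dimension. A Bernoulli task attains the full product $kN\log\Lambda$ whenever $2\le k\le N$ and $\Lambda$ exceeds a fixed polynomial in $kN$. For single-response batches, we also determine the cost of giving up replay. On every task, $k\le N$ carriers match replay of $N$ responses using $\widetilde O(N^2/k)$ responses, and some tasks require $\Omega(N^2/k)$.

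## 1 INTRODUCTION

In reinforcement learning with verifiable rewards, GRPO and its relatives form each update by weighting the current batch's response gradients (Shao et al., 2024). CBSD (Anonymous, 2027) starts from the observation that these updates are confined to the span of that batch. It adds a non-acting *carrier*, which accumulates gradients of verified responses and later teaches the actor. In a family of independent Bernoulli decisions, its Theorem 2 shows that reading the carrier can beat an oracle that knows the best direction but must stay in the current span.

That result concerns one carrier and one family of tasks. A learner could keep several carriers, recombine them adaptively, or keep every response for replay. It could also face a task where retention matters much more. We ask how large the saving can be, over all such learners and tasks.

We keep the fixed actor and the oracle, and change one part of the comparison. CBSD's theorem scores each step separately, whereas we score the sum of the steps, which is what the actor ends up with. The distinction matters because later batches can cancel the unwanted components of earlier ones. Under this score, retention improves expected squared alignment in CBSD's own family by at most a factor $e/(e-1)$.

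The general answer comes from a change of metric. For any distribution of gradients, we construct a metric with two properties. A scheme with few carriers can barely reduce its distance to the target in this metric. Yet a rule without retention can bring its true error down to roughly that distance. The metric therefore converts any successful retention scheme into a rule that uses only fresh batches.

Our results in this fixed-actor oracle model are as follows.

- On every task, $k$ carriers save at most a factor $O(k\log(2\Lambda/\epsilon))$ in batches, where $\epsilon$ is the squared error and $\Lambda$ measures how much cancellation the scheme uses (Theorem 2).
- For $2\le k\le N$ and polynomially large $\Lambda$, a single task requires both the factor $k$ and the logarithm (Theorem 3).
- For single-response batches, replacing replay of $N$ responses by $k\le N$ carriers costs $N^2/k$ responses in the worst case, up to logarithms (Theorem 4). A single carrier can thus be quadratically slower than replay, however its write is weighted.

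## 2 PROBLEM FORMULATION

A *task* consists of a distribution on finitely many prompts, a smooth full-support policy $\pi_\theta$ on finitely many responses, and a binary verifier. Let $J$ be the success probability, and fix $\theta$ with $\nabla J\ne0$. Write $v=\nabla_\theta\log\pi_\theta(Y\mid x)$ for a response gradient and $F=\mathbb E[vv^\top]$ for the Fisher matrix. We work in $\mathcal H=\operatorname{range}F$ with inner product $\langle d,d'\rangle=d^\top Fd'$. Norms, adjoints and projections $P_S$ on $\mathcal H$ refer to this inner product.

A displacement $\delta d$ has KL cost $\frac12\delta^2\|d\|^2+o(\delta^2)$. Let $u$ be the unit vector along the natural gradient $F^+\nabla J$. At a given KL budget, the first-order gain along $d$ is proportional to

$$\operatorname{Align}(d)=\langle u,d\rangle/\|d\|,\qquad \operatorname{Align}(0)=0.$$

We call $\|u-d\|^2$ the *error* of $d$. When the alignment is nonnegative, the smallest error of a multiple of $d$ is $1-\operatorname{Align}(d)^2$.

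Batches have a fixed size and are i.i.d. Batch $t$ supplies a subspace $S_t\subseteq\mathcal H$. Under response-level weighting, $S_t$ is the span of its response gradients. Theorem 2 allows any subspace determined by the batch, such as the span of its token gradients.

**Retention schemes.** A *$k$-carrier scheme* holds $k$ vectors, initially zero. After seeing batch $t$, it sets

$$w_t^{i}=\sum_{j=1}^k A_t^{ij}w_{t-1}^{j}+s_t^{i},\qquad s_t^{i}\in S_t,\quad 1\le i\le k. \tag{1}$$

After its last batch, it outputs one carrier $d$. Its choices may depend on $u$, the task, the entire history, and independent randomness. Only the available directions are restricted. This class includes momentum, and it includes CBSD's carrier under infinitesimal writes, with or without the write control variate.

Unrolling Equation (1) gives a decomposition $d=\sum_td_t$ with $d_t\in S_t$. Its *energy* is

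$$\mathcal E(d)=\sum_t\|d_t\|^2 .$$

Up to scale, this is the total local KL cost of applying each contribution as a separate step. A scheme is *$(\epsilon,\Lambda)$-accurate* if, with probability at least $1/2$, its error is at most $\epsilon$ and its energy is at most $\Lambda$. Throughout, $0<\epsilon\le1\le\Lambda$.

**Two extremes.** A *fresh-batch rule* commits to $d_t\in S_t$ when batch $t$ arrives and outputs the sum. It obeys the same span restriction as CBSD's oracle, and it is a special one-carrier scheme. A *replay scheme* chooses all $d_t$ after the last batch. If $\dim S_t\le b$, replay of $N$ batches is a $bN$-carrier scheme.

## 3 METHOD

We now construct the fresh-batch rule that competes with retention. It has a time scale $D\ge1$, a ridge parameter $\lambda\in(0,1]$, and a tolerance $a\in(0,1/8]$.

**Balancing metric.** For a positive definite operator $M$, put $\|d\|_M^2=\langle d,Md\rangle$. If $Q$ is an isometry from a Euclidean space onto $S$, define

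$$K_S(M)=Q(\lambda I+Q^*MQ)^{-1}Q^* .$$

We choose $M$ to solve

$$M^{-1}=I+D\,\mathbb E\,K_S(M). \tag{2}$$

A solution with $(1+D/\lambda)^{-1}I\preceq M\preceq I$ always exists (Section A.1). It discounts directions that batches supply often. Afterwards, a batch covers on average at most a $1/D$ fraction of any fixed direction.

**Fresh-batch update.** Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at most $1-a$. Given a target $u'$, normally $u$, set $r_0=u'$ and

$$d_t=K_{S_t}(M)\,M\Pi r_{t-1},\qquad r_t=r_{t-1}-d_t. \tag{3}$$

For a single response with gradient $v\neq0$, this assigns the advantage $\langle v,M\Pi r_{t-1}\rangle/(\|v\|_M^2+\lambda\|v\|^2)$. The rule corrects the residual only in the discounted directions. Equation (2) makes its effect on the other directions mean zero.

## 4 THEORETICAL ANALYSIS

We first bound the saving from retention, then show that the bound is attained, and finally compare carriers with replay. All proofs are in Section A.

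### 4.1 From retained directions to fresh batches

In CBSD's family, a response consists of $n$ independent fair bits, each with its own logit. It succeeds when its first $m$ bits equal one. The first-order read there is a scalar multiple of the carrier's displacement, so CBSD's accumulated update lies in the span of all sampled response gradients.

**Proposition 1** (Retention in CBSD's family). In this family, under response-level weighting, fix any batch size and any $N$. There is a fresh-batch rule whose output $d^{\rm fresh}$ after $N$ batches satisfies

$$\mathbb E\operatorname{Align}(d^{\rm fresh})^2\ge(1-1/e)\,\mathbb E\operatorname{Align}(d)^2$$

for every random $d\in S_1+\dots+S_N$. Its alignment is always nonnegative.

The proof uses the symmetry of the family. The next theorem requires no such structure.

**Theorem 2** (Universal limit on retention). Fix any task and $\eta\in(0,1]$. Suppose some $k$-carrier scheme is $(\epsilon,\Lambda)$-accurate after $N$ batches. Then, for suitable $D,\lambda,a$, the fresh-batch rule (3) with the same distribution of subspaces has expected error at most $(1+\eta)\epsilon$ after

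$$T=O\!\left(\frac{kN}{\eta^2}\log\frac{2\Lambda}{\eta\epsilon}\right)$$

batches. Its expected energy is at most $11\Lambda/\eta$. The implied constant is absolute.

A constant number of carriers therefore saves at most a logarithmic factor. Replay of $N$ single responses is matched by $O(N^2\log(2\Lambda/\epsilon))$ fresh responses at twice the error.

### 4.2 A task that attains the limit

**Construction.** There are $n$ equally likely prompts, and a response has $1+qL$ independent bits. The verifier accepts exactly when the first bit is one. That bit has logit $\sqrt\gamma\,n^{-1/4}\theta_0$, shared across prompts, where $0<\gamma\le1$. The remaining bits form $q$ blocks of length $L$. On prompt $i$, every bit of block $j$ has logit $\theta_{ij}/\sqrt L$. The actor is at $\theta=0$.

In Fisher-orthonormal coordinates, $\mathcal H=\mathbb Ru\oplus(\mathbb R^q)^n$. Up to a common scalar, a response to prompt $i$ has gradient

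$$v=\gamma\xi\,u+g^{(i)}. \tag{4}$$

Here $\xi$ is a fair sign and $g^{(i)}$ is a vector $g$ placed in the $i$th copy of $\mathbb R^q$. Each coordinate of $g$ is a sum of $L$ fair signs divided by $\sqrt L$, and all signs are independent. The useful direction is thus hidden under a much larger prompt-specific component.

**Comparison.** Take $q=3$, and let each batch contain two responses to one random prompt. Two batches with the same prompt give four gradients in a four-dimensional space, so their prompt-specific parts can be cancelled exactly. With $k$ carriers, a scheme can wait for a repeat of any of $\lfloor k/2\rfloor$ prompts. A single carrier waits about $n$ batches for each return to a prompt, and a return typically removes only a constant fraction of the unwanted component.

**Theorem 3** (The limit is tight). There are absolute constants $c,C>0$ with the following property. For all integers $2\le k\le N$ and all $\Lambda\ge C(kN)^8$, some task of this form satisfies both statements below under response-level weighting.

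(i) After $N$ batches, some $k$-carrier scheme outputs exactly $u$, with energy at most $\Lambda$, with probability at least $1/2$.

(ii) After $T\le c\,kN\log\Lambda$ batches, every one-carrier scheme has alignment at most $1/2$ with probability at least $3/4$. In particular, every fresh-batch rule has expected error at least $9/16$.

Theorem 2 with $\epsilon=1/4$ and $\eta=1$ gives expected error at most $1/2$ on this task after $O(kN\log\Lambda)$ batches. The two bounds agree up to an absolute constant.

### 4.3 Replacing replay with carriers

Theorem 2 shows that $k$ carriers cannot be worth much more than a factor $k$. We next show that they can always remove a factor of about $k$ from the quadratic bound for matching replay.

**Theorem 4** (Carriers against replay). Consider response-level weighting with one response per batch.

(i) Fix any task, $1\le k\le N$ and $\eta\in(0,1]$. If a replay scheme is $(\epsilon,\Lambda)$-accurate after $N$ responses, then some $k$-carrier scheme has expected error at most $(1+\eta)\epsilon$ after

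$$O_\eta\!\left(\frac{N^2}{k}\,\log^2(2N)\,\log\frac{2N\Lambda}{\epsilon}\right)$$

responses.

(ii) For any $n$, take the task of Section 4.2 with $q=L=1$ and $\gamma=n^{-1/2}$. After $N=2\lceil2\sqrt n\rceil+2$ responses, replay can output exactly $u$, with energy at most $n$, with probability at least $1/2$. Every $k$-carrier scheme needs at least $N^2/(256k)$ responses to reach expected error $1/2$.

For part (i), we balance at a scale $D\approx N^2/k$. In that metric, all but $O(k)$ of the sampled gradients are nearly orthogonal, and almost all of replay's progress comes from the exceptions. We collect such an exceptional set using $k$ carriers and then finish with rule (3).

## 5 RELATED WORK

**Response-gradient spans.** The closest result is Theorem 2 of Anonymous (2027), from which we take the fixed actor, the oracle, and the alignment measure. Mishra et al. (2026) study uniform credit and low gradient rank in GRPO. Singh et al. (2026) characterize when dense credit on a fixed batch equals a reweighting of responses. They also note that an expected update need not lie in any realized span. Paczolay et al. (2026) give worst-case sample bounds for policy gradients under one-policy and coupled feedback. Our upper bounds instead compare amounts of retention on each individual task. To our knowledge, no such comparison was previously available.

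**Projection methods and balancing.** Rule (3) is a regularized Kaczmarz step (Strohmer & Vershynin, 2009) in a chosen metric (Gower & Richtárik, 2015), and Proposition 1 uses the standard Kaczmarz calculation. Equation (2) is a regularized scatter equation of the kind studied by Maronna (1976), Tyler (1987) and Chen et al. (2011). It is closely related to Forster's (2002) transform, which has been used to remove conditioning from learning algorithms (Diakonikolas et al., 2023). Zou et al. (2021) compare one-pass SGD with ridge regression instance by instance for particular design families. What we add is a single metric that controls both fresh-batch progress and every adaptive retention scheme, for an arbitrary distribution of subspaces. Section A.5 also draws on the idea that incoherent random vectors are well conditioned (Tropp, 2008).

**Memory and samples.** Sharan et al. (2019) and Dagan et al. (2019) prove memory lower bounds for streaming regression. For noiseless Gaussian regression in dimension $d$, OpenAI (2026) shows that learners with $O(d^2)$ bits need $\Omega(d\log(1/\epsilon))$ samples. Those results restrict information, whereas ours restrict the directions open to a learner that already knows the target. Our examples use the birthday tradeoff familiar from streaming collision problems (Jaeger & Tessaro, 2019; Dinur, 2020).

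## 6 LIMITATIONS AND CONCLUSION

**Limitations.** Our results concern which updates can be expressed at a fixed actor. The constructed rules use the target, the gradient distribution and, in Theorem 4, the sampling history. They are not memory-efficient training algorithms. Moving actors and coordinatewise optimizers lie outside the model.

We compare schemes at the same granularity of credit. Outside CBSD's Bernoulli family, its token-level read can leave the span of all response gradients, and we do not bound that separate benefit. Proposition 1 is consistent with CBSD's theorem, which uses a per-step score. Tightness in Theorem 3 is proved only for polynomially large $\Lambda$, and Theorem 4 leaves logarithmic gaps.

**Conclusion.** In this model, later batches can supply any useful direction that a carrier retains, at a bounded cost. At constant error and large energy, the largest saving from $2\le k\le N$ carriers is $\Theta(k\log\Lambda)$. For single responses, the worst-case cost of replacing replay by $k$ carriers is $N^2/k$, up to logarithms.

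## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Section 2 states the model, Section 4.2 specifies the examples, and Section A gives the proofs.

## REFERENCES

Anonymous. Cross-batch self-distillation for reinforcement learning with verifiable rewards. Under review at ICLR, 2027.

Y. Chen, A. Wiesel, and A. Hero. Robust shrinkage estimation of high-dimensional covariance matrices. *IEEE Trans. Signal Processing*, 2011.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

I. Diakonikolas, C. Tzamos, and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.

I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.

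J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

R. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.

T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

J. Jaeger and S. Tessaro. Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*, 2019.

R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.

A. Mishra, S. Chakraborty, and B. Kapusuzoglu. On the policy gradient foundations of group relative policy optimization: Credit assignment, gradient sparsity, and rank collapse. arXiv:2606.29238, 2026.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

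Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

V. Singh et al. Are dense rewards worth their tokens in GRPO? arXiv:2611.13560, 2026.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

J. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.

J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster, and S. Kakade. The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*, 2021.

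## A PROOFS

We write $\mathbb E_{t-1}$ for expectation given everything before sample $t$.

### A.1 The balancing metric

The map $\Sigma\mapsto I+D\,\mathbb EK_S(\Sigma^{-1})$ is continuous. It preserves the positive semidefinite order, because it involves two inversions. Its values lie between $I$ and $(1+D/\lambda)I$. Its iterates from $I$ therefore increase to a fixed point, whose inverse $M$ solves (2).

From now on, write $K_S=K_S(M)$. Equation (2) and the definition of $K_S$ give

$$\mathbb E[K_S]M=\mathbb E[M^{1/2}K_SM^{1/2}]=\frac{I-M}{D},\qquad K_S(M+\lambda I)K_S=K_S. \tag{5}$$

For a vector $d$ with a given decomposition, define

$$\mathcal V(d)=\|u-d\|_M^2+\lambda\mathcal E(d).$$

**Lemma 5** (Retention makes little progress in the metric). The output of any $k$-carrier scheme after $N$ batches satisfies $\mathcal V(d)\ge(1-\beta)\|u\|_M^2$, where $\beta\ge0$ is a random variable with $\mathbb E\beta\le(k+1)N/D$.

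*Proof.* Lift a vector $w=\sum_ts_t$, with $s_t\in S_t$, to

$$\hat w=(M^{1/2}w,\sqrt\lambda\,s_1,\dots,\sqrt\lambda\,s_N)\in\mathcal H^{N+1},$$

numbering the slots from $0$. With $\hat u=(M^{1/2}u,0,\dots,0)$, we have $\mathcal V(d)=\|\hat u-\hat d\|^2$. Let $\hat S_t$ be the lift of $S_t$, and let $U_t$ be the span of the lifted carriers after batch $t$. Then $\dim U_t\le k$ and $U_t\subseteq U_{t-1}+\hat S_t$.

The space $W=U_{t-1}+\mathbb R\hat u$ is determined before batch $t$, and its elements vanish in slot $t$. Let $Q$ be an isometry onto $S_t$, and put $G=\lambda I+Q^*MQ$. The map sending $c$ to the lift of $QG^{-1/2}c$ is an isometry onto $\hat S_t$. Hence, for $x\in W$ with slot-$0$ component $x^0$,

$$\|P_{\hat S_t}x\|^2=\langle x^0,M^{1/2}K_{S_t}M^{1/2}x^0\rangle .$$

Let $\beta_t$ be the sum of this quantity over an orthonormal basis of $W$. By (5), $\mathbb E_{t-1}\beta_t\le(k+1)/D$. The operator norm is at most the Frobenius norm, so every $x\in W$ satisfies

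$$\operatorname{dist}(x,\hat S_t)^2\ge(1-\beta_t)_+\|x\|^2.$$

Apply this to all $x\in\hat u+U_{t-1}$ to obtain

$$\operatorname{dist}(\hat u,U_t)^2\ge(1-\beta_t)_+\operatorname{dist}(\hat u,U_{t-1})^2 .$$

Since $\prod_t(1-\beta_t)_+\ge1-\sum_t\beta_t$, the claim holds with $\beta=\sum_t\beta_t$. ∎

### A.2 Convergence of the fresh-batch rule

**Lemma 6** (Fresh batches attain the metric distance). For any target $u'$ and even $T$, rule (3) satisfies

$$\mathbb E\|r_T\|^2\le\frac{\|u'\|_M^2}{1-a}+\frac3\lambda e^{-aT/(2D)}\|u'\|^2,\qquad \sum_{t\le T}\mathbb E\|d_t\|^2\le\frac{\|u'\|_M^2}{\lambda}.$$

*Proof.* Put $\Phi_t=\|\Pi r_t\|_M^2$ and $q_t=\langle M\Pi r_{t-1},d_t\rangle$. By (5),

$$q_t=\|d_t\|_M^2+\lambda\|d_t\|^2,\qquad \mathbb E_{t-1}d_t=D^{-1}(I-M)\Pi r_{t-1}.$$

Since $\Pi$ commutes with $M$,

$$\Phi_t=\Phi_{t-1}-2q_t+\|\Pi d_t\|_M^2\le\Phi_{t-1}-q_t,\qquad \mathbb E_{t-1}q_t\ge\frac aD\Phi_{t-1}.$$

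It follows that, for every $j\ge0$,

$$\sum_{t>j}\mathbb Eq_t\le\mathbb E\Phi_j\le e^{-aj/D}\Phi_0. \tag{6}$$

The case $j=0$ gives the energy bound.

Let $\Pi^\perp=I-\Pi$. The vectors $\Pi^\perp d_t$ are martingale differences, and $M\succeq(1-a)I$ on the range of $\Pi^\perp$. Therefore

$$\mathbb E\|\Pi^\perp r_T\|^2\le\frac{\|\Pi^\perp u'\|_M^2+\sum_t\mathbb Eq_t}{1-a}\le\frac{\|u'\|_M^2}{1-a}.$$

On the range of $\Pi$, we have

$$\Pi r_t=A\Pi r_{t-1}-\zeta_t,\qquad A=I-\frac{I-M}{D},\qquad \zeta_t=\Pi(d_t-\mathbb E_{t-1}d_t).$$

The deterministic operator $A$ has norm at most $e^{-a/D}$ on this range. The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le\mathbb Eq_t/\lambda$. Unrolling gives

$$\mathbb E\|\Pi r_T\|^2\le e^{-2aT/D}\|u'\|^2+\frac1\lambda\sum_{t\le T}e^{-2a(T-t)/D}\,\mathbb Eq_t.$$

Split the sum at $T/2$. By (6), it is at most $(e^{-aT/D}+e^{-aT/(2D)})\Phi_0$. The lemma follows from $\Phi_0\le\|u'\|^2$ and $\lambda\le1$. ∎

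### A.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The response gradients are scaled uniform sign vectors. The law of $S_t$ is therefore invariant under signed permutations, so $\mathbb EP_{S_t}=(b/n)I$ with $b=\mathbb E\dim S_t$.

The rule $d_t=P_{S_t}r_{t-1}$, with $r_0=u$ and $r_t=r_{t-1}-d_t$, has $\|r_N\|\le1$ and $\mathbb E\|r_N\|^2=(1-b/n)^N$. Its alignment is nonnegative, and its expected squared alignment is at least

$$1-(1-b/n)^N\ge(1-1/e)\min\{1,Nb/n\}.$$

For any $d\in S_1+\dots+S_N$, we have $\operatorname{Align}(d)^2\le\|P_{S_1+\dots+S_N}u\|^2$. By the same symmetry, the right side has mean at most $\min\{1,Nb/n\}$. ∎

*Proof of Theorem 2.* Take $a=\eta/8$, $\lambda=a\epsilon/\Lambda$ and $D=3(k+1)N/a$. Accuracy and $M\preceq I$ give $\mathcal V(d)\le(1+a)\epsilon$ with probability at least $1/2$. Lemma 5 and Markov's inequality give $\mathcal V(d)\ge(1-a)\|u\|_M^2$ with probability at least $2/3$. These events intersect, so

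$$\|u\|_M^2\le\frac{1+a}{1-a}\,\epsilon .$$

Apply Lemma 6 with $u'=u$ and $T=2\lceil(D/a)\log(3\Lambda/(a\epsilon)^2)\rceil$. The expected error is at most

$$\frac{1+a}{(1-a)^2}\epsilon+a\epsilon\le(1+5a)\epsilon .$$

The expected energy is at most $\frac97\epsilon/\lambda\le11\Lambda/\eta$. ∎

### A.4 Proof of Theorem 3

We first verify (4). The Fisher matrix is diagonal, with entry $\gamma/(4\sqrt n)$ for $\theta_0$ and $1/(4n)$ for every other parameter. The gradient has entries $\frac12\sqrt\gamma\,n^{-1/4}\xi$ and $\frac12g_j$. Multiplying by $F^{1/2}$ gives $(\gamma\xi,g^{(i)})/(4\sqrt n)$. Since $J$ depends only on $\theta_0$ and increases with it, $u$ is the first coordinate vector.

**Parameters.** Set $n=\max\{1,\lfloor kN/12\rfloor\}$, so that $kN/24\le n\le kN/2$.

As $L\to\infty$, $g$ converges in law to a standard Gaussian in $\mathbb R^3$. In that limit, four independent vectors $(\xi_j,g_j)\in\mathbb R^4$ almost surely form a basis. Hence there is an absolute constant $C_0\ge1$ such that, for all large $L$, the following open event has probability at least $3/4$: the four vectors form a basis, and the solution of $\sum_jc_j(\xi_j,g_j)=(1,0)$ satisfies

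$$\sum_j|c_j|\,\|(\xi_j,g_j)\|<C_0. \tag{7}$$

Take $C=C_0^4$, $\gamma=C_0/\sqrt\Lambda$ and $\ell=\frac14\log(1/\gamma)$. Then $\gamma\le(2n)^{-4}$ and $\ell\ge\frac1{16}\log\Lambda$.

For a batch with prompt-specific parts $g,g'$, let $\sigma$ be the least singular value of the $3\times2$ matrix $[g,g']$. Let $\nu$ be a unit vector orthogonal to both, taken along $g\times g'$ when this is nonzero. Choose $L$ large enough that, in addition, every unit vector $e\in\mathbb R^3$ satisfies

$$\Pr(\sigma^2\le2\gamma)\le5\gamma,\qquad \Pr(|\langle\nu,e\rangle|\le\gamma)\le3\gamma,\qquad \mathbb E\log\frac3{\max\{|\langle\nu,e\rangle|,\gamma\}}\le3. \tag{8}$$

To see that this is possible, consider the Gaussian limit. The squared distance from either column to the line through the other has law $\chi_2^2$. Also, $\sigma^{-2}$ is at most the sum of the reciprocals of these two squared distances. Thus $\Pr(\sigma^2\le2\gamma)\le2\Pr(\chi^2_2\le4\gamma)\le4\gamma$. The event is closed, so the first bound holds for large $L$.

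In the limit, $\nu$ is uniform on the sphere, so $|\langle\nu,e\rangle|$ is uniform on $[0,1]$. Dominate the second event by a Lipschitz function of $|\langle\nu,e\rangle|$ with values in $[0,1]$ and support in $[0,2\gamma]$. The second and third limiting expectations are then at most $2\gamma$ and $1+\log3$. Weak convergence is uniform over uniformly bounded functions with a common Lipschitz constant. This gives (8) uniformly in $e$.

**Part (i).** Store the gradients of the first $h=\lfloor k/2\rfloor\ge k/3$ batches. Wait for the first batch whose prompt equals one already stored. If $n=1$, this happens at the second batch. Otherwise it fails to happen within $N$ batches with probability at most $e^{-hN/(2n)}\le e^{-2}$.

The four vectors $(\xi_j,g_j)$ of the two matching batches are independent of the prompts. On event (7), the scheme forms $u=\gamma^{-1}\sum_jc_jv_j$, with energy at most $C_0^2/\gamma^2=\Lambda$. It succeeds with probability at least $\frac34(1-e^{-2})>\frac12$.

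**Part (ii).** Write the carrier as $w=(w_0,w_1,\dots,w_n)$, with $w_0\in\mathbb R$ and $w_i\in\mathbb R^3$. Put $p(w)=\sum_{i\ge1}\|w_i\|$. When batch $t$ arrives with prompt $i$, define

$$\omega=\frac{\|w_i\|}{p(w)},\qquad X=\frac{|\langle\nu,w_i\rangle|}{\|w_i\|},$$

with $\omega=0$ and $X=1$ if $w_i=0$. Call the batch *good* if $\sigma^2>2\gamma$ and $X>\gamma$. Put $Z_t=4\omega\log(3/X)$ for a good batch and $Z_t=0$ otherwise.

By (8), a batch is bad with conditional probability at most $8\gamma$. The prompt is uniform and independent of $(g,g')$, and the $n$ possible values of $\omega$ sum to at most one. Hence $\mathbb E_{t-1}Z_t\le12/n$.

We claim that, as long as all batches are good, the carrier after batch $t$ satisfies

$$|w_0|\le\Omega_t\,p(w),\qquad \Omega_t=\sqrt\gamma\,\exp\Big(\sum_{j\le t}Z_j\Big). \tag{9}$$

This holds initially. For a good batch, any $s=c_1v+c_2v'\in S_t$ has

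$$|s_0|\le\sqrt2\,\gamma\|c\|\le\sqrt\gamma\,\|s_i\|.$$

So (9) is preserved if the old carrier is zero or is multiplied by zero. A nonzero rescaling changes none of $\omega$, $X$ and (9). It remains to consider $w'=w+s$ with $p=p(w)>0$.

Write $p'=p(w')=p-\|w_i\|+\|w_i'\|$. Since $s_i\perp\nu$, we have $\|w_i'\|\ge X\|w_i\|$, and therefore $p'\ge p(1-\omega+X\omega)$. Using $\Omega_{t-1}\ge\sqrt\gamma$,

$$|w_0'|\le\Omega_{t-1}\big(p+\|w_i\|+\|w_i'\|\big)=\Omega_{t-1}\big(p'+2\|w_i\|\big)\le\Omega_{t-1}\Big(1+\frac{2\omega}{1-\omega+X\omega}\Big)p'.$$

If $\omega\le1/2$, the logarithm of the last parenthesis is at most $4\omega$. If $\omega>1/2$, it is at most $\log(3/X)\le2\omega\log(3/X)$. Both are at most $Z_t$, which proves (9).

Now let $T\le n\ell/100$, which holds whenever $T\le kN\log\Lambda/38400$. Since $n\le\frac12\gamma^{-1/4}$ and $\ell\le\gamma^{-1/4}$, some batch is bad with probability at most $8\gamma T\le0.04\sqrt\gamma\le0.01$. By Markov's inequality, $\sum_{t\le T}Z_t>\ell$ has probability at most $0.12$. Outside these two events, (9) gives

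$$|w_0|\le\gamma^{1/4}p(w)\le\gamma^{1/4}\sqrt n\,\|w\|\le\|w\|/2 .$$

The alignment is then at most $1/2$, so the error is at least $3/4$. ∎

### A.5 Proof of Theorem 4(i)

We use two published tools.

*Matrix concentration.* Let $X_t$ be adapted $p\times p$ matrices with $0\preceq X_t\preceq\rho I$ and $\sum_t\mathbb E_{t-1}X_t\preceq(x/2)I$ almost surely. Then

$$\Pr\Big(\Big\|\sum_tX_t\Big\|\ge x\Big)\le p\,e^{-x/(6\rho)}. \tag{10}$$

This follows from the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). That inequality concerns a self-adjoint martingale starting at zero, with increments $\preceq\rho I$ and predictable variation of norm at most $V$. It bounds the probability that the largest eigenvalue reaches $s$ by $p\exp\big(-\frac{s^2/2}{V+\rho s/3}\big)$. Apply it to the increments $X_t-\mathbb E_{t-1}X_t$, with $s=x/2$ and $V=\rho x/2$.

*Domination.* Independent counts conditioned on a decreasing event are stochastically dominated by the unconditioned counts (Harris, 1960). The two can therefore be coupled so that the conditioned counts are coordinatewise no larger (Strassen, 1965).

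**Parameters.** For $k=1$, apply Theorem 2 to replay viewed as an $N$-carrier scheme. For $k\ge2$, set $a=\eta/8$, $\lambda=a\epsilon/\Lambda$, and

$$h=\lfloor k/2\rfloor,\quad \bar N=400N,\quad \ell=\lceil\log(200\bar N)\rceil,\quad \tau=\frac a{100\ell},\quad D=\frac{1000\bar N^2}{h\tau^2}.$$

These satisfy $2\bar N/D\le\tau^2/1000$ and $2\bar Ne^{-\ell}\le0.01$.

With $M$ from (2), associate to each response the vector

$$z=\frac{M^{1/2}v}{\sqrt{\|v\|_M^2+\lambda\|v\|^2}},$$

with $z=0$ if $v=0$. Then $\|z\|\le1$, and (5) gives $\mathbb E[zz^*]\preceq I/D$.

Two members of a sample are *adjacent* if $|\langle z,z'\rangle|>\tau$. A *type* is a prompt–response pair, and $\mu$ denotes its law. A *Poisson sample* consists of $\mathrm{Poisson}(\bar N)$ i.i.d. draws from $\mu$, so its type counts are independent.

Let $\mathcal P$ be a Poisson sample, realized as the first $m$ terms of an infinite i.i.d. sequence. Let $\mathcal I$ be its isolated members, and let $\mathcal C_0$ be the rest. Chebyshev's inequality gives $N\le m\le2\bar N$ with probability at least $0.99$.

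Steps 1–3 show that a small set containing $\mathcal C_0$ does almost as well as replay. Step 4 collects such a set with $k$ carriers, and Step 5 completes the update.

**Step 1: isolated responses are well conditioned.** Condition on a value $m\le2\bar N$. A given pair is adjacent with probability at most $1/(D\tau^2)$. Hence $\mathbb E|\mathcal C_0|\le4h/1000$, and $|\mathcal C_0|\le h$ with probability at least $0.99$.

Let $\Gamma$ be the $m\times m$ matrix with unit diagonal and off-diagonal entries $\langle z_i,z_j\rangle$. We show that its principal submatrix on $\mathcal I$ satisfies

$$\Gamma_{\mathcal I}\succeq I/2\quad\text{with probability at least }0.98. \tag{11}$$

Given $z_t$, the variables $\langle z_j,z_t\rangle^2\mathbf 1\{j\text{ is not adjacent to }t\}$, for $j<t$, are independent and lie in $[0,\tau^2]$. Their means sum to at most $m/D\le\tau/2$. By (10) and a union bound, all $m$ of these sums are at most $\tau$, except with probability $me^{-1/(6\tau)}\le0.01$. On that event,

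$$\mathcal I\subseteq\mathcal J:=\Big\{t:\sum_{j<t}\langle z_j,z_t\rangle^2\le\tau\Big\}.$$

Membership of $t$ in $\mathcal J$ depends only on $z_1,\dots,z_t$. Define $f_t\in\mathbb R^m$ to have entry $\langle z_j,z_t\rangle$ in position $j$ when $j<t$ and $j,t\in\mathcal J$, and zero otherwise. Then $\|f_t\|^2\le\tau$. Let $\Xi_t=[f_1,\dots,f_t,0,\dots,0]$. On the indices of $\mathcal J$ up to $t$, the matrix $\Gamma$ agrees with $I+\Xi_t+\Xi_t^\top$.

Suppose $\|\Xi_{t-1}\|\le1/4$. Since $\|z_j\|\le1$, the Gram matrix of $(z_j)_{j\in\mathcal J,\,j<t}$ is then at most $\frac32I$. Consequently $\mathbb E_{t-1}f_tf_t^\top\preceq\frac3{2D}I$.

Apply (10) to $X_t=f_tf_t^\top\mathbf 1\{\|\Xi_{t-1}\|\le1/4\}$ with $x=1/16$ and $\rho=\tau$. We obtain $\|\sum_tX_t\|<1/16$, except with probability $me^{-1/(96\tau)}\le0.01$. On this event, induction on $t$ shows that every indicator equals one, because $\|\Xi_t\|^2=\|\sum_{j\le t}f_jf_j^\top\|$. Thus $\|\Xi_m\|<1/4$, which proves (11).

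**Step 2: enlarging the exceptional set.** Copies of one type are either all isolated or all non-isolated. Conditioning on the multiset $\mathcal C_0$ therefore fixes the counts of its types. On the remaining counts, it imposes only the decreasing event that none of those responses has a neighbor. By domination, we can construct a Poisson sample $\mathcal P'$ that is independent of the multiset $\mathcal C_0$ and contains $\mathcal I$.

Assume $|\mathcal C_0|\le h$. Put $W_{-1}=\{0\}$, and let $W_0$ be spanned by $M^{1/2}u$ and the vectors $z$ of $\mathcal C_0$. In round $j=1,\dots,\ell$, take every remaining member of $\mathcal P'$ with

$$\|P_{W_{j-1}\ominus W_{j-2}}\,z\|>\tau,$$

where $\ominus$ denotes orthogonal complement within the larger space. Add the vectors taken to $W_{j-1}$ to form $W_j$. The *core* $\mathcal C$ consists of $\mathcal C_0$ and all responses taken. Put $W=W_\ell$.

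Let $n_j$ be the number taken in round $j$, and let $n_0=\dim W_0\le2h$. The counts of types not yet selected remain independent Poisson variables, so

$$\mathbb E[n_j\mid\text{earlier rounds}]\le\frac{\bar Nn_{j-1}}{D\tau^2}\le\frac{n_{j-1}}{1000}.$$

By Markov's inequality, with probability at least $0.98$ we have both $\sum_{j\ge1}n_j\le h$ and $n_\ell=0$. In that case $|\mathcal C|\le2h\le k$, and every leftover member of $\mathcal P'$ has $\|P_Wz\|^2\le\ell\tau^2\le\tau$.

Given the rounds, the leftovers are a Poisson sample restricted to the unselected types. Embed them in an unrestricted Poisson sample, which has size at most $2\bar N$ with probability at least $0.99$. Apply (10) on $W$ to the terms $P_Wzz^*P_W\mathbf 1\{\|P_Wz\|^2\le\tau\}$, with $x=a/2$ and $\rho=\tau$. Except with a further probability $(2h+1)e^{-a/(12\tau)}\le0.01$,

$$\sum_{\text{leftover }j}\langle y,z_j\rangle^2\le\frac a2\|y\|^2\qquad\text{for all }y\in W. \tag{12}$$

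**Step 3: the core does almost as well as replay.** Run the replay scheme on the first $N$ terms of the sequence. The failure probabilities above total at most $0.08$. With probability at least $0.42$, all those events hold and replay's output has $\mathcal V(d)\le(1+a)\epsilon$.

Let $d_{\mathcal C}$ be the part of $d$ contributed by core responses. Every other response it uses is both isolated and leftover. Write the contribution of such a response as $c_jv_j/\sqrt{\|v_j\|_M^2+\lambda\|v_j\|^2}$, omitting zero gradients. Put $y=M^{1/2}(u-d_{\mathcal C})\in W$. By (11) and (12),

$$\begin{aligned}\mathcal V(d)&=\mathcal V(d_{\mathcal C})-2\sum_jc_j\langle y,z_j\rangle+c^\top\Gamma c\\&\ge\mathcal V(d_{\mathcal C})-\sqrt{2a}\,\|y\|\,\|c\|+\tfrac12\|c\|^2\\&\ge\mathcal V(d_{\mathcal C})-a\|y\|^2\;\ge\;(1-a)\mathcal V(d_{\mathcal C}).\end{aligned}$$

Thus, with probability at least $0.42$, we have $m\le2\bar N$, $|\mathcal C_0|\le h$, $|\mathcal C|\le k$, and some combination of core gradients satisfies

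$$\|u-d_{\mathcal C}\|_M^2\le\frac{1+a}{1-a}\,\epsilon. \tag{13}$$

**Step 4: collecting a core with $k$ carriers.** We first describe a way to find $\mathcal C_0$. Draw $m$, and regard the $m$ responses as hidden. In each pass, reveal up to $h$ hidden responses as *roots*, taking them in order. Then reveal every hidden response adjacent to one of these roots. At that point it is known which roots are isolated. Discard those, and keep every other revealed response.

After at most $\lceil m/h\rceil$ passes, the kept responses are exactly $\mathcal C_0$. If $|\mathcal C_0|\le h$, at most $2h\le k$ gradients are held at any time.

Each pass can be carried out on new responses. Let $\mathcal A$ be the set of types adjacent to no earlier root. Given what has been revealed, the $m'$ hidden responses are i.i.d. from $\mu(\cdot\mid\mathcal A)$. So the scheme samples until $m'$ responses have fallen in $\mathcal A$. The first $\min\{h,m'\}$ of them are the roots. Later ones adjacent to a root are kept, and the others are counted as hidden and dropped. This reproduces the exact law of the revealed responses.

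The conditional expected cost of a pass is $m'/\mu(\mathcal A)$. Given the new roots, let $\mathcal A'$ be the updated set of types. The next hidden count is binomial with parameters $(m'-h)_+$ and $\mu(\mathcal A')/\mu(\mathcal A)$. Hence $m'/\mu(\mathcal A)$ is a supermartingale, with the convention $0/0=0$. Each pass therefore costs at most $m$ responses in expectation.

To carry out a round of Step 2, draw a new Poisson sample and keep the responses whose types are selected for the first time in that round. Counts on disjoint sets of types are independent, so this also gives the correct law.

For $m\le2\bar N$, one attempt has expected cost at most $2\bar N\lceil2\bar N/h\rceil+\ell\bar N$. Abort the attempt if $m>2\bar N$, if it needs more than $k$ carriers, or if its cost would exceed ten times this bound. The attempt then yields a vector satisfying (13) with probability at least $0.32$. The scheme can check (13), since it knows $u$ and $M$.

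**Step 5: completing the update.** Make up to $O(\log(1/(a\epsilon)))$ independent attempts, enough that all fail with probability at most $a\epsilon$. If all fail, output zero. Otherwise, put $d_{\mathcal C}$ in one carrier and add the steps of rule (3) with target $u'=u-d_{\mathcal C}$.

We have $\|u'\|^2\le(1+D/\lambda)\|u'\|_M^2$. After $O((D/a)\log(D/(a\lambda)))$ steps, the second term in Lemma 6 is at most $a\epsilon$. The overall expected error is then at most

$$\frac{1+a}{(1-a)^2}\epsilon+2a\epsilon\le(1+\eta)\epsilon .$$

Since $D=O_\eta(N^2\log^2(2N)/k)$ and $k\le N$, both the attempts and the final steps fit within the stated budget. ∎

### A.6 Proof of Theorem 4(ii)

By (4), $S_t$ is uniform over the $2n$ lines spanned by $e_i\pm\gamma u$, where $e_i$ is the unit vector of prompt $i$. If both lines of one prompt appear, replay forms

$$u=\frac{(e_i+\gamma u)-(e_i-\gamma u)}{2\gamma},$$

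with energy $(1+\gamma^2)/(2\gamma^2)=(n+1)/2\le n$.

Each half of the sample has $\lceil2\sqrt n\rceil+1$ responses, so it contains a repeated prompt with probability at least $1-e^{-2}$. Its first repeated pair gives both lines with probability $1/2$. The halves are independent, so replay succeeds with probability at least $1-\big(\frac{1+e^{-2}}2\big)^2>\frac12$.

For the lower bound, $\gamma^2=1/n$ gives $\mathbb EP_{S_t}=I/(n+1)$. Repeat the proof of Lemma 5 directly in $\mathcal H$. Let $U_t$ be the span of the carriers, let $W=U_{t-1}+\mathbb Ru$, and put $\beta_t=\operatorname{tr}(P_WP_{S_t})$. Then $\mathbb E\beta_t\le(k+1)/(n+1)$, and

$$\operatorname{dist}(u,U_t)^2\ge(1-\beta_t)_+\operatorname{dist}(u,U_{t-1})^2 .$$

After $T$ responses, it follows that

$$\mathbb E\|u-d\|^2\ge1-\frac{(k+1)T}{n+1}.$$

Expected error at most $1/2$ therefore requires $T\ge n/(4k)$. Since $N\le8\sqrt n$, this is at least $N^2/(256k)$. ∎
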